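\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\U}{\mathbb U}
\newcommand{\X}{\mathbb X}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\Hb}{\overline{\mathcal H}}
\newcommand{\Vb}{\overline V}
\newcommand{\vi}{v_{\mathrm{inf}}}
\newcommand{\vs}{v_{\mathrm{sup}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{Singular Perturbation in Multiscale Stochastic Control Problems\\ with Almost Sure Constraints on the Slow Variable}
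\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limit of a two-scale stochastic control problem in which the controller must keep the slow variable in a compact set without the help of reflection. The fast variable is a uniformly elliptic diffusion on a torus, with controlled drift. One factor of it is driven only by the Brownian motion of the slow equation, and the other has a nondegenerate noise of its own. We assume that the controller can cancel, and finely adjust, the slow noise in any one direction. We assume no convexity, boundary regularity or inward drift.

The limit involves two effective Hamiltonians. The dynamics and the cost are averaged as usual. The constraint is replaced by a sublevel set of the solution of a geometric second-order equation, whose Hamiltonian comes from an ergodic game. On a finite horizon we identify both relaxed semilimits of the value functions and obtain $\Gamma$-convergence for all but countably many levels of the constraint. The limit is unchanged if violations of superexponentially small probability are allowed, whereas a tolerance that vanishes subexponentially leads to the original constraint. The two limits agree when the fast variable has no noise of its own. On the infinite horizon we prove upper and lower bounds, which give $\Gamma$-convergence for all but countably many members of a one-parameter perturbation of the data.
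\end{abstract}

\noindent\textbf{Keywords:} Multiscale Stochastic Optimal Control, State Constraints, Stochastic Viability, Effective Hamiltonian, Geometric Equations, Viscosity Solutions.

\section{Introduction}

The purpose of singular perturbation theory in stochastic control is to replace a system with slow and fast variables by an effective system in the slow variable alone. Without constraints this is well understood. Alvarez and Bardi \cite{AB01,AB03,AB10} pass to the limit in the Hamilton--Jacobi--Bellman (HJB) equation by viscosity methods, while Kushner \cite{Ku} and Borkar and Gaitsgory \cite{BoG} average the controlled processes themselves.

Calixto, Costa and Valle \cite{CCV} raised the question of what happens when the slow variable is confined to a compact domain. They let one Brownian motion drive both scales, allow a controlled and degenerate slow diffusion, and enforce the restriction by reflection. The value functions then converge to that of the averaged system, reflected in the same domain. The correlation between the two scales leaves no trace in the limit. For uncontrolled reflected systems and semilinear Neumann problems, rates of convergence are given by Chen and Wu \cite{CW}.

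Reflection provides an unlimited push at the boundary. A state constraint in the sense of Soner \cite{So} provides none: a control is allowed only if it keeps the state in the set almost surely. On a single scale such problems are treated in \cite{Ka,IL} under inward-pointing conditions. Without these conditions, the set of feasible starting points is itself unknown. It is studied in stochastic viability theory \cite{BPQR,BJ} and, through geometric equations, in the theory of stochastic targets \cite{ST,BCQ}. Bouchard, Elie and Imbert \cite{BEI} optimize a cost over a domain determined in this way. For deterministic singular perturbations with a constraint on the fast variable, see \cite{BB}. We know of no earlier averaging theorem for controlled slow--fast diffusions that identifies the limit under an almost sure constraint on the slow variable.

We prove such a theorem and show that averaging the system while keeping the constraint is, in general, wrong. We split the fast variable into a \emph{shared} factor $Z$, driven only by the Brownian motion of the slow equation, and a \emph{private} factor $Y$, which also has an independent nondegenerate noise. Either factor may be absent. The private factor can stay near its worst position with positive probability, so it acts on the constraint as an opponent. The fluctuations caused by the shared factor can be cancelled path by path, by changing the slow volatility by $O(\sqrt\eps)$. The constraint is therefore governed by a new effective Hamiltonian $F$, which maximizes over $Y$ and averages over $Z$. The cost is still governed by the usual one.

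Our hypotheses, I--III below, are Lipschitz data, uniformly elliptic fast noise with the above structure, and the ability to cancel and finely adjust the slow noise in any one direction. Under them we obtain the following.
\begin{itemize}
\item On a finite horizon, the constraint $\phi\le c$ becomes $w\le c$, where $w$ solves an obstacle problem for $F$ (Theorem~\ref{th:constraint}). The value functions converge to the averaged value under this new constraint wherever that value is continuous in $c$. They $\Gamma$-converge for all but countably many $c$ (Theorem~\ref{th:finite}). Exceptional levels do occur.
\item Still on a finite horizon, allow violations with probability $\alpha_\eps\to0$. The limit is the same if $\eps\log\alpha_\eps\to-\infty$. If $\eps\log\alpha_\eps\to0$, it is the averaged problem with the original constraint. Without a private factor the two limits coincide, so almost sure safety costs nothing extra in the limit.
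\item On the infinite horizon, the limit lies between the averaged values on the largest $F$-viable set and on the strictly $F$-viable interior sets (Theorem~\ref{th:infinite}). This gives $\Gamma$-convergence for generic data, in the sense of Corollary~\ref{cor:generic}.
\end{itemize}
We do not determine the limit for $\alpha_\eps=e^{-r/\eps}$, $0<r<\infty$, when a private factor is present.

Several ingredients come from elsewhere. That an unhedgeable factor is replaced by its worst value is known from super-replication \cite{CPT}. Without slow noise and without $Z$, the resulting viable sets correspond to the discriminating domains of differential games \cite{Ca}. We use Evans' perturbed test functions \cite{Ev} inside a local argument on sets, in the spirit of \cite{BS} and of the stochastic Perron method \cite{BL}. For geometric equations that oscillate in the state variable itself, see \cite{LS}.

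Section~\S\ref{sec:multi} formulates the multiscale problem. Section~\S\ref{sec:eff} constructs the effective Hamiltonians, dynamics and constraint. Section~\S\ref{sec:conv} proves the convergence theorems, and Section~\S\ref{sec:ex} works out two examples. Appendix~\ref{app} gives the estimate on the Fokker--Planck equation that we need.

\section{Multiscale Stochastic Optimal Control}\label{sec:multi}

Let $W$ and $B$ be independent Brownian motions of dimensions $n$ and $m$, relative to a complete right-continuous filtration $(\mathcal F_t)$. The slow variable $X$ lies in $\R^d$. The fast variable $\Xi=(Z,Y)$ lies in $\T:=\T^k\times\T^m$, where $k,m\ge0$, and its points are written $\xi=(z,y)$. For $0<\eps\le1$ the system is
\begin{equation}\label{eq:system}
\begin{aligned}
dX&=b(X,\Xi,u)\,ds+\sigma(X,\Xi,u)\,dW,\\
dZ&=\eps^{-1}g(X,\Xi,u)\,ds+\eps^{-1/2}\varsigma(X,Z)\,dW,\\
dY&=\eps^{-1}\mu(X,\Xi,u)\,ds+\eps^{-1/2}\big(\tau(X,\Xi)\,dW+\kappa(X,\Xi)\,dB\big).
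\end{aligned}
\end{equation}
Controls are progressively measurable processes with values in a compact metric space $\U$. The running cost is $L(x,\xi,u)$ and the discount rate is $\beta>0$. The following hypotheses hold throughout.
\begin{itemize}
\item[I] The coefficients of \eqref{eq:system} and the cost $L$ are bounded and Lipschitz in all their arguments.
\item[II] The matrices $\varsigma\varsigma^\top$ and $\kappa\kappa^\top$ are uniformly positive definite.
\item[III] Let $E\subset\R^n$ be the span of the rows of all the matrices $\varsigma(x,z)$, with $E=\{0\}$ if $k=0$. There is $r_0>0$ such that the sets
\[
N(x,\xi,\nu,e):=\{u\in\U:\sigma(x,\xi,u)^\top\nu=e\},\qquad |\nu|=1,\quad e\in E,\quad |e|\le r_0,
\]
are nonempty and are Lipschitz in $(x,\xi,\nu,e)$ for the Hausdorff distance.
\end{itemize}

\begin{remark}\label{rem:III}
Hypothesis III has no counterpart in the reflected problem. It excludes uniformly elliptic slow noise, under which no compact constraint can be met almost surely, and it is related to the continuity condition used in \cite{ST}. It holds if $\sigma\equiv0$ and $k=0$.

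It also holds if $\U=\U_0\times\Pi$ with $\Pi$ convex, $\sigma$ is affine in $\pi\in\Pi$, and the range of $\pi\mapsto\sigma^\top\nu$ always contains the ball of radius $2r_0$ about $0$. Indeed, moving $(x,\xi,\nu,e)$ by $\delta$ at fixed $u$ leaves a residual $r=e-\sigma^\top\nu$ with $|r|\le C\delta$. Choose $\pi_1$ for which $\sigma^\top\nu=e+r_0r/|r|$. Moving $\pi$ towards $\pi_1$ by the fraction $|r|/(r_0+|r|)$ removes the residual.
\end{remark}

A \emph{trajectory} is a solution of \eqref{eq:system} on some interval $[t,\infty)$, on any stochastic basis, with any control and any $\mathcal F_t$-measurable initial state.

For a finite horizon $T$, the constraint is described by a continuous function $\phi\le1$ on $[0,T]\times\R^d$ that equals $1$ outside a compact set. Every compact set is a sublevel set of such a function. Given a level $c<1$ and a tolerance $\alpha_\eps\ge0$, the multiscale optimal value function from the state $(x,\xi)$ at time $t$ is
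\begin{equation}\label{eq:value}
v^\eps(t,x,\xi,c):=\inf\Big\{\E\int_t^Te^{-\beta(s-t)}L(X_s,\Xi_s,u_s)\,ds\ :\ \Pp\Big(\max_{t\le s\le T}\phi(s,X_s)>c\Big)\le\alpha_\eps\Big\},
\end{equation}
with $\inf\emptyset=+\infty$. We consider two regimes as $\eps\to0$:
\[
\text{\emph{hard}: }\ \eps\log\alpha_\eps\to-\infty;\qquad\qquad
\text{\emph{soft}: }\ \alpha_\eps\to0\ \text{ and }\ \eps\log\alpha_\eps\to0.
\]
The almost sure constraint $\alpha_\eps=0$ belongs to the hard regime. For the infinite horizon we fix a compact set $\X\subset\R^d$ and define
\begin{equation}\label{eq:valueinf}
v^\eps_\infty(x,\xi):=\inf\Big\{\E\int_0^\infty e^{-\beta s}L(X_s,\Xi_s,u_s)\,ds\ :\ \Pp\big(X\text{ ever leaves }\X\big)\le\alpha_\eps\Big\}.
\end{equation}

\section{Effective Stochastic Optimal Control}\label{sec:eff}

\subsection{The Cell Problems}

Write $G=(g,\mu)$ for the fast drift and $a(x,\xi)$ for the covariance matrix of $\Xi$ when $\eps=1$. By I and II, $a$ is Lipschitz and uniformly positive definite. For $p\in\R^d$ and a symmetric matrix $A$, put
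\[
\ell:=b\cdot p+\tfrac12\Tr(\sigma\sigma^\top A),\qquad N_p:=N(x,\xi,p/|p|,0)\quad(p\ne0).
\]
With $(x,p,A)$ frozen, consider the equations
\begin{align}
\tfrac12\Tr(aD^2\chi)+\min_{u\in\U}\{G\cdot D\chi+\ell+L\}&=\Hb(x,p,A)&&\text{on }\T,\label{eq:cellH}\\
\tfrac12\Tr(aD^2\chi)+\min_{u\in N_p}\{G\cdot D\chi+\ell\}&=F_0(x,p,A)&&\text{on }\T,\label{eq:cellF0}\\
\tfrac12\Tr(\varsigma\varsigma^\top D^2\chi)+\max_{y\in\T^m}\min_{u\in N_p}\{g\cdot D\chi+\ell\}&=F(x,p,A)&&\text{on }\T^k.\label{eq:cellF}
\end{align}
Each is a uniformly elliptic semilinear equation whose nonlinearity $\mathfrak h(\xi,q)$ satisfies
\[
|\mathfrak h(\xi,q)-\mathfrak h(\xi',q')|\le C\big(|q-q'|+(1+|q|)|\xi-\xi'|\big).
\]
For such an equation there is exactly one constant right-hand side for which a periodic solution $\chi$ exists, and $\chi\in C^2$ by elliptic regularity \cite{AL,AB10,GT}. This defines $\Hb$, $F_0$ and $F$. We call $\chi$ a corrector. We also set $F(x,0,0)=F_0(x,0,0)=0$, with corrector $0$.

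Equation \eqref{eq:cellH} is the classical cell problem. Equations \eqref{eq:cellF0} and \eqref{eq:cellF} govern the soft and the hard constraint, respectively. Note that
\[
F=\max_{y}\min_{u\in N_p}\ell\quad\text{if }k=0,\qquad\qquad F=F_0\quad\text{if }m=0.
\]

By the maximum principle, each constant lies between the minimum and the maximum of the left-hand side evaluated at any $C^2$ function. Hence $\Hb$ is continuous, and $F$ and $F_0$ are continuous for $p\ne0$. Moreover, $F$ and $F_0$ are positively homogeneous in $(p,A)$. They depend on $A$ only through its restriction to $p^\perp$, and they are nondecreasing in this restriction.

\begin{lemma}[Dependence on the Slow Variable]\label{lm:structure}
Suppose that $Ah\cdot h-A'h'\cdot h'\le\Lambda|h-h'|^2$ for all $h,h'\in\R^d$, where $\Lambda\ge0$. Let $\delta=|x-x'|$. Then, for $p\neq0$,
\[
F(x,p,A)-F(x',p,A')\le C\big(|p|\delta+\Lambda\delta^2\big),
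\]
and the same holds for $F_0$. For $\Hb$ it holds for all $p$, with $1+|p|$ in place of $|p|$.
\end{lemma}

\begin{proof}
Let $\chi,\chi'$ be correctors for the two problems \eqref{eq:cellF}. Make Borel choices as follows: $y(z)$ is a maximizer in the first problem; $u'(z)$ is a minimizer in the second problem at $y(z)$; and $u(z)\in N(x,z,y(z),p/|p|,0)$ is within $C\delta$ of $u'(z)$, which is possible by III. Inserting these choices gives
\[
F(x,p,A)\le\mathcal L\chi+\ell,\qquad F(x',p,A')\ge\mathcal L'\chi'+\ell'\qquad\text{on }\T^k.
\]
Here $\mathcal L$ and $\mathcal L'$ are linear operators whose coefficients differ by at most $C\delta$. The corresponding slow coefficients satisfy $|b-b'|+|\sigma-\sigma'|\le C\delta$.

Integrate the two inequalities against the invariant densities $\rho$ and $\rho'$ of $\mathcal L$ and $\mathcal L'$. Apply the assumption on $A,A'$ to the columns of $\sigma\sqrt\rho$ and $\sigma'\sqrt{\rho'}$. We obtain
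\[
F(x,p,A)-F(x',p,A')\le|p|\int|b\rho-b'\rho'|+\frac\Lambda2\int\big|\sigma\sqrt\rho-\sigma'\sqrt{\rho'}\big|^2 .
\]
By Lemma~\ref{lm:density}, the first integral is at most $C\delta$ and the second is at most $C\delta^2$. If $k=0$, no integration is needed.

For $F_0$, argue on $\T$ and omit the choice of $y$. For $\Hb$, take in addition $u=u'$ and bound $\int|L\rho-L'\rho'|$ by $C\delta$.
\end{proof}

\subsection{The Effective Dynamics}

A Borel feedback $\mathbf u:\T\to\U$ determines an invariant density $\rho^{\mathbf u}_x$ of the fast system frozen at $x$. Let $\mathcal C(x)$ be the closed convex hull of the triples
\[
\int_\T\big(b,\sigma\sigma^\top,L\big)(x,\xi,\mathbf u(\xi))\,\rho_x^{\mathbf u}(\xi)\,d\xi .
\]
These compact sets are uniformly bounded, and they are Lipschitz in $x$ by Lemma~\ref{lm:density}. Integrating \eqref{eq:cellH} against $\rho_x^{\mathbf u}$ shows that
\[
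\Hb(x,p,A)=\min\big\{\bar b\cdot p+\tfrac12\Tr(\bar aA)+\bar L:(\bar b,\bar a,\bar L)\in\mathcal C(x)\big\}.
\]

An \emph{effective trajectory} is a continuous adapted process $\overline X$, on some stochastic basis, together with a progressively measurable process $(\bar b_s,\bar a_s,\bar L_s)\in\mathcal C(\overline X_s)$, such that $\overline X-\int\bar b\,ds$ is a martingale with bracket $\int\bar a\,ds$. For $T\le\infty$ and a closed set $S$ of pairs $(s,x)$, the effective optimal value function is
\[
\Vb[S](t,x):=\inf\Big\{\E\int_t^Te^{-\beta(s-t)}\bar L_s\,ds\ :\ \overline X_t=x,\ \ (s,\overline X_s)\in S\text{ for all }s\text{ up to }T,\text{ a.s.}\Big\}.
\]
When $T=\infty$, we identify a set $S\subset\R^d$ with $[0,\infty)\times S$.

The next lemma contains all that we use from unconstrained averaging. We say that trajectories $X^j$ \emph{concentrate on $S$} if $\max_{s\le T'}\dist((s,X^j_s),S)\to0$ in probability for every finite $T'\le T$.

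\begin{lemma}[Averaging with a Penalty]\label{lm:penalty}
Let $\eps_j\to0$, and consider initial data $(t_j,x_j,\xi_j)$ with $(t_j,x_j)\to(t,x)$.
\begin{itemize}
\item[(a)] If trajectories from these data concentrate on $S$, the lower limit of their costs is at least $\Vb[S](t,x)$.
\item[(b)] If $\Vb[S](t,x)<\infty$, there are controls whose trajectories concentrate on $S$ and whose costs tend to $\Vb[S](t,x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Add a bounded Lipschitz function $f(s,x)$ to the running costs, and let $v^\eps_f$ and $\bar v_f$ be the unconstrained multiscale and effective values. We first recall why
\begin{equation}\label{eq:free}
v_f^\eps\to\bar v_f\quad\text{locally uniformly, with $\bar v_f$ continuous.}
\end{equation}
Let $T<\infty$. By dynamic programming \cite{FS,ENJ}, $v^\eps_f$ is a viscosity solution of its HJB equation, and the semicontinuous envelopes of $\bar v_f$ are a subsolution and a supersolution of
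\[
-\partial_tv+\beta v-\Hb(x,Dv,D^2v)=f,\qquad v(T,\cdot)=0.
\]
So are the relaxed semilimits of $v_f^\eps$. This follows by replacing a test function $\psi$ with $\psi+\eps\chi$, where $\chi$ solves \eqref{eq:cellH}; see \cite{Ev,AB03}. The Hamiltonian $\Hb$ is uniformly Lipschitz in $(p,A)$, and Lemma~\ref{lm:structure} is the structure condition of \cite{CIL}. Hence comparison holds for bounded functions, and \eqref{eq:free} follows. The case $T=\infty$ follows by truncation, since $\beta>0$.

Now take $f_i=i\min\{1,\dist(\cdot,S)\}$. Clearly $\bar v_{f_i}\le\Vb[S]$. Since $\mathcal C$ is bounded and continuous with compact convex values, the laws of $(\overline X,\int\bar L\,ds)$ from $(t,x)$ form a compact set \cite{ENJ,HL}. If $\sup_i\bar v_{f_i}(t,x)$ is finite, a limit of optimal laws therefore stays in $S$ and costs at most this supremum. Thus $\bar v_{f_i}\uparrow\Vb[S]$.

In (a), the expected penalty tends to zero for each fixed $i$. By \eqref{eq:free}, the lower limit of the costs is at least $\bar v_{f_i}(t,x)$. Let $i\to\infty$.

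In (b), use \eqref{eq:free} to choose $i_j\to\infty$ slowly, and controls whose cost with penalty $f_{i_j}$ is at most $\Vb[S](t,x)+o(1)$. Their unpenalized costs obey the same bound, and
\[
\E\int_{t_j}^Te^{-\beta(s-t_j)}\min\{1,\dist((s,X^j_s),S)\}\,ds\le C/i_j .
\]
The laws of $X^j$ are tight because $b$ and $\sigma$ are bounded. Every limit is a continuous process that starts in $S$ and lies in $S$ at almost every time, hence at all times. So the trajectories concentrate on $S$, and (a) gives the convergence of the costs.
\end{proof}

\subsection{The Effective Constraint}

From now on $\mathsf F$ stands for $F$ in the hard regime and for $F_0$ in the soft regime. The effective constraint is described by the obstacle problem
\begin{equation}\label{eq:obstacle}
\min\big\{w-\phi,\ -\partial_tw-\mathsf F(x,Dw,D^2w)\big\}=0\ \text{ in }[0,T)\times\R^d,\qquad w(T,\cdot)=\phi(T,\cdot).
\end{equation}
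We handle the singularity at $p=0$ as in \cite{BG}. A $C^2$ function $\psi(t,x)$ is \emph{regular} at a point if, at that point, either $D\psi\ne0$, or $D\psi=0$ and $D^2\psi=0$. Local extrema and neighborhoods are relative to $[0,T]\times\R^d$.

\begin{definition}[Viscosity Solutions]
A \emph{subsolution} of \eqref{eq:obstacle} is a bounded upper semicontinuous function $w\le1$, with $w(T,\cdot)\le\phi(T,\cdot)$, such that $\partial_t\psi+\mathsf F(x,D\psi,D^2\psi)\ge0$ at every local maximum of $w-\psi$ where $t<T$, $w>\phi$ and $\psi$ is regular.

A \emph{supersolution} is a bounded lower semicontinuous function $w\ge\phi$ such that $\partial_t\psi+\mathsf F(x,D\psi,D^2\psi)\le0$ at every local minimum of $w-\psi$ where $t<T$ and $\psi$ is regular. A \emph{solution} is both.
\end{definition}

\begin{lemma}[Comparison]\label{lm:comparison}
If $w_1$ is a subsolution and $w_2$ is a supersolution of \eqref{eq:obstacle}, then $w_1\le w_2$.
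\end{lemma}

\begin{proof}
We use the quartic penalization of \cite{CGG}. If the claim fails, then $M:=\sup(w_1-w_2-\eta(T-t))>0$ for some $\eta>0$. Consider
\[
w_1(t,x)-w_2(s,x')-\eta(T-t)-\lambda\big(|x-x'|^4+(t-s)^2\big).
\]
Since $w_1\le1$ everywhere and $w_2\ge1$ outside a compact set, this function has a maximum point $(t,x,s,x')$, which stays bounded as $\lambda\to\infty$. As usual, $\lambda(|x-x'|^4+(t-s)^2)\to0$. Also $w_1(t,x)\ge w_2(s,x')+M\ge\phi(s,x')+M$. So for large $\lambda$ we have $t,s<T$ and $w_1(t,x)>\phi(t,x)$.

If $x=x'$, both test functions have zero spatial gradient and Hessian. We get $2\lambda(t-s)-\eta\ge0$ and $2\lambda(t-s)\le0$, which is impossible.

Hence $p=4\lambda|x-x'|^2(x-x')\ne0$. The theorem on sums \cite[Theorem 3.2]{CIL} provides limiting jets whose spatial Hessians $A,A'$ satisfy the assumption of Lemma~\ref{lm:structure} with $\Lambda=C\lambda|x-x'|^2$. Subtracting the two viscosity inequalities gives
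\[
\eta\le\mathsf F(x,p,A)-\mathsf F(x',p,A')\le C\lambda|x-x'|^4\to0,
\]
a contradiction.
\end{proof}

\section{Convergence to the Effective Optimal Value Function}\label{sec:conv}

We first prove two local lemmas, which give a probabilistic meaning to the sign of $\partial_t\psi+\mathsf F$. They yield the convergence of the constraint, and with it the existence of a solution of \eqref{eq:obstacle}. To treat the value functions, we then follow the controls of Lemma~\ref{lm:penalty} and switch to a safe control on the rare event that the state is about to leave the effective constraint set.

\subsection{Local Estimates}

An \emph{entry} into a set $S$ consists of a trajectory, a stopping time $\theta$ and an event $\mathcal A\in\mathcal F_\theta$ on which $(\theta,X_\theta)\in S$. To \emph{modify} its control is to change it only on $\mathcal A$ and only after $\theta$. We work in cylinders
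\[
Q=\{(t,x):|t-t_0|<r,\ |x-x_0|<r\},\qquad r\le\tfrac12.
\]
For an entry into $Q$, let $\theta'\le\theta+1$ be the first exit time from $Q$ after $\theta$. For a $C^2$ function $\Psi(s,x,\xi)$, write $\Psi_s=\Psi(s,X_s,\Xi_s)$. It\^o's formula reads
\[
d\Psi_s=\mathcal D\,ds+h\cdot d(W,B),
\]
where $\mathcal D$ and $h$ are continuous functions of $(s,x,\xi,u)$.

\begin{lemma}[Holding a Function Down]\label{lm:hold}
Fix $\eps,\delta,\eta>0$ and $q\ge0$. Suppose that at each point of $\overline Q\times\T$ some $u\in\U$ gives $\mathcal D\le-\eta$ and $|h|\le q$. Then the control of any entry into $Q$ can be modified so that
\[
\Pp\Big(\mathcal A,\ \max_{\theta\le s\le\theta'}\Psi_s\ge\Psi_\theta+\delta\Big)\le e^{-\delta^2/(8q^2)},
\]
where the right-hand side is $0$ if $q=0$.
\end{lemma}

\begin{proof}
Select such a $u$ as a Borel function of the point, and let $U_s=\delta+\Psi_\theta-\Psi_s$ be the remaining slack. Starting at $\theta$, hold the selected value fixed until $\mathcal D$ reaches $0$ or $|h|$ reaches a threshold. The threshold is $2q$ if $q>0$, and $U_s$ if $q=0$. Then select again, and continue until $\theta'$. As long as the construction runs, $\mathcal D\le0$ and $|h|$ is at most the threshold.

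If $q=0$, then $dU=-\mathcal D\,ds+U\zeta\cdot d(W,B)$ with $|\zeta|\le1$. So $U$ is at least $\delta$ times the stochastic exponential of $\int\zeta\cdot d(W,B)$. In both cases, therefore, the threshold is bounded away from zero along almost every path.

The selection times cannot accumulate. If they did, the state would converge, because the coefficients are bounded. The functions $\mathcal D$ and $h$ are uniformly continuous, so neither stopping condition could be met between two late consecutive selections. Thus the control is defined up to $\theta'$.

For $q=0$ we have shown that $U>0$. For $q>0$, the martingale part of $\Psi$ has bracket at most $4q^2$, and the exponential martingale inequality applies.
\end{proof}

\begin{lemma}[Perturbed Test Functions]\label{lm:local}
Let $\psi$ be regular at $(t_0,x_0)$, and let $\lambda$ be the value of $\partial_t\psi+\mathsf F(x,D\psi,D^2\psi)$ there. For every small enough $Q$ and every $\delta>0$, there is $\gamma>0$ such that the following holds for all small $\eps$, uniformly over entries into $Q$. Write $I=\psi(\theta',X_{\theta'})-\psi(\theta,X_\theta)$.
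\begin{itemize}
\item[(a)] If $\lambda<0$, the control can be modified so that $\Pp(\mathcal A,\,I>\delta)$ is $0$ in the hard regime, and at most $e^{-\gamma/\eps}$ in the soft regime.
\item[(b)] If $\lambda>0$, then $\Pp(\mathcal A,\,I\ge-\delta)$ is at least $e^{-1/(\gamma\eps)}\Pp(\mathcal A)$ in the hard regime, and at least $\gamma\Pp(\mathcal A)$ in the soft regime.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(p,A)=(D\psi,D^2\psi)(t_0,x_0)$, let $\chi$ be the corrector of $\mathsf F(x_0,p,A)$, and put $\Psi=\psi+\eps\chi$. For small $\eps$, the increments of $\Psi$ and $\psi$ differ by at most $\delta/2$. We have
\begin{align*}
\mathcal D&=\partial_t\psi+b\cdot D\psi+\tfrac12\Tr(\sigma\sigma^\top D^2\psi)+G\cdot D\chi+\tfrac12\Tr(aD^2\chi),\\
h&=\big(\sigma^\top D\psi+\sqrt\eps\,\varsigma^\top D_z\chi+\sqrt\eps\,\tau^\top D_y\chi,\ \ \sqrt\eps\,\kappa^\top D_y\chi\big).
\end{align*}
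In the hard regime $D_y\chi=0$.

\emph{Step 1 (Proof of (a)).} Suppose first that $p\neq0$. By the cell problem, for each $\xi$ some $u_0\in N_p$ gives $\mathcal D\le\lambda$ at $(t_0,x_0,\xi)$. In the hard regime, III provides at $(t,x,\xi)$ a control value
\[
u\in N\Big(x,\xi,\frac{D\psi}{|D\psi|},-\frac{\sqrt\eps\,\varsigma^\top D_z\chi}{|D\psi|}\Big)
\]
that is uniformly close to $u_0$ when $Q$ and $\eps$ are small. It gives $h=0$ and $\mathcal D\le\lambda/2$. In the soft regime we take the last argument of $N$ to be $0$, and get $|h|\le C\sqrt\eps$ instead.

If $p=0$, then $A=0$ and $\chi=0$. So $\mathcal D\le\lambda/2$ on a small $Q$ for every $u$, and III allows $h=0$. In every case, Lemma~\ref{lm:hold} with $\delta/2$ proves (a).

\emph{Step 2 (A bound for all controls).} Let $\lambda>0$. In the hard regime with $p\ne0$, let $\omega(z,y)\ge0$ be the amount by which $y$ falls short of the maximum in \eqref{eq:cellF}. By I and III, $\omega$ is Lipschitz. There is a Borel map $y^*$ with $\omega(z,y^*(z))=0$. In all other cases put $\omega=0$.

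At $(t_0,x_0)$, the cell problem gives $\mathcal D+\omega\ge\lambda$ whenever $\sigma^\top p=0$. By compactness of $\T\times\U$, there is $K\ge1$ such that $\mathcal D+\omega+\frac K2|\sigma^\top p|^2\ge\lambda/2$ at $(t_0,x_0)$ for all $(\xi,u)$. Hence, for small $Q$ and $\eps$,
\begin{equation}\label{eq:sub}
\mathcal D+\tfrac K2|h|^2\ge-\omega\qquad\text{on }\overline Q\times\T\times\U.
\end{equation}

\emph{Step 3 (Steering the private factor).} Assume $\Pp(\mathcal A)>0$ and condition on $\mathcal A$. If $\omega\equiv0$, set $\widetilde\Pp=\Pp$.

Otherwise, fix $\Delta\le1\le R$ and put $\theta_i=\theta+i\Delta\eps$. Lift $Y$ to $\R^m$, and let $y_i$ be a lift of $y^*(Z_{\theta_i})$ nearest to $Y_{\theta_i}$. Define $\widetilde\Pp$ on $\mathcal F_{\theta+1}$ by giving $B$ the drift
\[
R\,\eps^{-1/2}\kappa^{-1}(y_i-Y_s),\qquad \theta_i\le s<\theta_{i+1}.
\]
For fixed $\eps$, the supremum of this drift has Gaussian tails. So Novikov's condition holds on short intervals, and Girsanov's theorem applies.

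Under $\widetilde\Pp$, the process $W$ is still a Brownian motion, and $Y$ gains the drift $R\eps^{-1}(y_i-Y)$. Whatever the control, It\^o's formula gives on $[\theta_i,\theta_{i+1})$
\[
\widetilde\E|Y_s-y_i|^2\le C\big(e^{-R(s-\theta_i)/\eps}+R^{-1}\big),\qquad \widetilde\E|Z_s-Z_{\theta_i}|^2\le C\Delta .
\]
Since $\omega$ is Lipschitz and vanishes at $(Z_{\theta_i},y_i)$, we get
\begin{equation}\label{eq:steer}
\widetilde\E\int_\theta^{\theta+1}\omega(\Xi_s)\,ds\le C\Big(\sqrt\Delta+\frac1{R\Delta}+\frac1{\sqrt R}\Big),\qquad
\mathrm{Ent}(\widetilde\Pp\,|\,\Pp)\le\frac{CR^2}\eps,
\end{equation}
where $\mathrm{Ent}$ denotes relative entropy.

\emph{Step 4 (Proof of (b)).} Up to time $\theta'$, the process $e^{K(\Psi_s-\Psi_\theta)}$ is bounded by a constant $M$ independent of $\eps$. Whenever we changed the measure, $h$ has no component along $B$. So \eqref{eq:sub} gives
\[
\widetilde\E\,e^{K(\Psi_{\theta'}-\Psi_\theta)}\ge1-KM\,\widetilde\E\int_\theta^{\theta+1}\omega(\Xi_s)\,ds\ge e^{-K\delta/4},
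\]
once $\Delta$ is chosen small and then $R$ large, both independently of $\eps$. Therefore the event $\mathcal B=\{\Psi_{\theta'}-\Psi_\theta\ge-\delta/2\}$ satisfies
\[
\widetilde\Pp(\mathcal B)\ge\big(e^{-K\delta/4}-e^{-K\delta/2}\big)/M>0.
\]
This proves (b) when $\widetilde\Pp=\Pp$. Otherwise, combine \eqref{eq:steer} with the entropy inequality
$\widetilde\Pp(\mathcal B)\log(1/\Pp(\mathcal B))\le\mathrm{Ent}(\widetilde\Pp\,|\,\Pp)+\log2$.
\end{proof}

\subsection{Convergence of the Constraint}

Let $T<\infty$. We need three notions, each with a hard and a soft version.
\begin{itemize}
\item Given $\eps_j\to0$, events $\mathcal B_j$ are \emph{negligible} if $\eps_j\log\Pp(\mathcal B_j)\to-\infty$ (hard), or if $\Pp(\mathcal B_j)\to0$ (soft).
\item A sequence of trajectories with $\eps_j\to0$ is \emph{$c$-admissible} if the events $\{\max_{s\le T}\phi(s,X^j_s)>c\}$ are negligible.
\item A Borel set $S\subset[0,T]\times\R^d$ is \emph{$c$-safe} if there are $\eps_0,\gamma>0$ with the following property. For $\eps<\eps_0$, the control of any entry into $S$ can be modified so that $\Pp(\mathcal A,\,\max_{\theta\le s\le T}\phi(s,X_s)>c)$ is $0$ (hard), or at most $e^{-\gamma/\eps}$ (soft).
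\end{itemize}
Finite unions of negligible events are negligible. Finite unions of $c$-safe sets are $c$-safe, as one sees by splitting $\mathcal A$.

\begin{theorem}[Effective Constraint]\label{th:constraint}
Assume I--III. In each regime, \eqref{eq:obstacle} has a unique solution $w$, which is continuous. For $c<1$:
\begin{itemize}
\item[(a)] along a $c$-admissible sequence, visits to $\{w\ge c'\}$ are negligible for every $c'>c$;
\item[(b)] every compact subset of $\{w<c\}$ is $c$-safe.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1 (Two candidates).} Let $\mathcal R_c$ be the set of points each of whose neighborhoods is visited non-negligibly by some $c$-admissible sequence. This set is closed, increases with $c$, and is contained in $\{\phi\le c\}$. By a finite covering,
\begin{equation}\label{eq:avoid}
\text{$c$-admissible sequences visit any compact set disjoint from $\mathcal R_c$ negligibly.}
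\end{equation}
Define
\[
w^-(t,x)=\inf\{c:(t,x)\in\mathcal R_c\},\qquad
w^+(t,x)=\inf\{c:(t,x)\text{ has a $c$-safe neighborhood}\}.
\]
Then $w^-$ is lower semicontinuous and $w^+$ is upper semicontinuous. Again by a finite covering,
\begin{equation}\label{eq:cover}
\text{compact subsets of $\{w^+<c\}$ are $c$-safe.}
\end{equation}
A point of a $c$-safe set is the starting point of a $c$-admissible sequence. Hence $\phi\le w^-\le w^+\le1$.

To check the terminal condition, apply Lemma~\ref{lm:hold} to $\Psi=|x-x_0|^2-Cs$ in a cylinder about $(T,x_0)$. By III we can take $q=0$, with $C$ independent of $\eps$. For any $\delta>0$ we obtain, up to time $\theta'$,
\[
|X_s-x_0|^2\le|X_\theta-x_0|^2+C(s-\theta)+\delta .
\]
So an entry close to $(T,x_0)$ can be kept close to $x_0$ until time $T$. Thus $w^+(T,\cdot)\le\phi(T,\cdot)$.

\emph{Step 2 ($w^+$ is a subsolution).} Suppose that $w^+-\psi$ has a local maximum $0$ at $(t_0,x_0)$, where $t_0<T$, $\psi$ is regular, $c_0:=w^+(t_0,x_0)>\phi(t_0,x_0)$ and $\partial_t\psi+\mathsf F<0$. Adding $|x-x_0|^4+(t-t_0)^2$ to $\psi$ makes the maximum strict. Choose a small $Q$ with $t_0+r<T$, and $\delta>0$, so that
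\[
\phi\le c_0-\delta\ \text{ on }\overline Q,\qquad w^+\le\psi-4\delta\ \text{ on }\partial Q.
\]
Here and below only times $t\ge0$ are considered. By \eqref{eq:cover}, the compact set $\Sigma=\partial Q\cap\{\psi\le c_0+2\delta\}$ is $(c_0-\delta)$-safe.

Lemma~\ref{lm:local}(a) brings any entry into $Q\cap\{\psi<c_0+\delta\}$ to $\Sigma$ without leaving $\overline Q$, up to the permitted failure probability. So this neighborhood of $(t_0,x_0)$ is $(c_0-\delta)$-safe. This contradicts the definition of $c_0$.

\emph{Step 3 ($w^-$ is a supersolution).} Suppose that $w^--\psi$ has a strict local minimum $0$ at $(t_0,x_0)$, where $t_0<T$, $\psi$ is regular and $\partial_t\psi+\mathsf F>0$. Put $c_0=w^-(t_0,x_0)$. Choose a small $Q$ and $\delta>0$ with $w^-\ge\psi+4\delta$ on $\partial Q$.

Take a closed neighborhood of $(t_0,x_0)$ inside $Q\cap\{\psi>c_0-\delta\}$. Some $(c_0+\delta)$-admissible sequence visits it non-negligibly. Apply Lemma~\ref{lm:local}(b) at the first visit. The same sequence then visits $\Sigma=\partial Q\cap\{\psi\ge c_0-2\delta\}$ non-negligibly. But $w^-\ge c_0+2\delta$ on $\Sigma$, which contradicts \eqref{eq:avoid}.

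\emph{Step 4 (Conclusion).} Lemma~\ref{lm:comparison} gives $w^+\le w^-$. So $w:=w^+=w^-$ is continuous and is the unique solution. Statement (b) is \eqref{eq:cover}. Statement (a) follows from admissibility and from \eqref{eq:avoid}, applied to the compact set $\{w\ge c'\}\cap\{\phi\le c\}$.
\end{proof}

\subsection{Finite Horizon}

Define the relaxed semilimits
\[
\vi(t,x,c)=\liminf\ \inf_{\xi\in\T} v^\eps(t',x',\xi,c'),\qquad
\vs(t,x,c)=\limsup\ \sup_{\xi\in\T} v^\eps(t',x',\xi,c'),
\]
both taken as $\eps\to0$ and $(t',x',c')\to(t,x,c)$. Put
\[
S_c=\{w\le c\}\ \text{ in the hard regime},\qquad S_c=\{\phi\le c\}\ \text{ in the soft regime}.
\]
The function $\Vb(t,x,c):=\Vb[S_c](t,x)$ is nonincreasing in $c$. We write $\Vb(t,x,c-)$ for its left limit.

\begin{theorem}[Convergence of the Value Functions]\label{th:finite}
Assume I--III and $T<\infty$. In both regimes, for all $(t,x)$ and all $c<1$,
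\begin{equation}\label{eq:main}
\vi(t,x,c)=\Vb(t,x,c),\qquad \vs(t,x,c)=\Vb(t,x,c-).
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] $v^\eps\to\Vb$ uniformly in $\xi$, and uniformly on every compact set of points $(t,x,c)$ at which $\Vb(t,x,c-)=\Vb(t,x,c)<\infty$.
\item[(ii)] For all but countably many $c<1$ and any $\xi_\eps\in\T$, the functions $v^\eps(\cdot,\cdot,\xi_\eps,c)$ $\Gamma$-converge to $\Vb(\cdot,\cdot,c)$.
\item[(iii)] If $m=0$, these conclusions hold with $S_c=\{\phi\le c\}$ for every tolerance $\alpha_\eps\to0$, including $\alpha_\eps=0$.
\end{itemize}
\end{theorem}

\begin{proof}
In each regime, $w$ denotes the corresponding solution of \eqref{eq:obstacle}. Take $\eps_j\to0$, $(t_j,x_j,c_j)\to(t,x,c)$ and any $\xi_j$.

\emph{Step 1 (Lower bound).} We may assume that the values along the sequence are finite. Choose controls that are optimal up to $1/j$. Their trajectories are $c'$-admissible for every $c'>c$. By Theorem~\ref{th:constraint}(a), they stay in $\{w<c'\}$ with probability tending to one, for every $c'>c$. The sublevel sets of $w$ below $1$ are compact, so the trajectories concentrate on $\{w\le c\}$. Lemma~\ref{lm:penalty}(a) gives
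\begin{equation}\label{eq:lower}
\vi(t,x,c)\ge\Vb[\{w\le c\}](t,x)\ge\Vb(t,x,c).
\end{equation}

\emph{Step 2 (Upper bound).} Fix $c'<c''<c'''<c$ with $\Vb(t,x,c')<\infty$, and take the controls of Lemma~\ref{lm:penalty}(b) for $S_{c'}$. Their trajectories stay in $\{w<c''\}$ with probability tending to one. In the hard regime this holds because they concentrate on $\{w\le c'\}$. In the soft regime they are admissible at every level above $c'$, so Theorem~\ref{th:constraint}(a) applies. In particular, $w(t_j,x_j)<c''$ for large $j$.

Let $\theta_j$ be the first time at which $w(s,X_s^j)=c''$, or $T$ if there is none. Before $\theta_j$ we have $\phi\le w<c''$. The compact set $\{w\le c''\}$ is $c'''$-safe, so we can modify the control after $\theta_j$. The probability of exceeding the level $c'''$ is then $0$ in the hard regime. In the soft regime it is at most $e^{-\gamma/\eps_j}$, which is below $\alpha_{\eps_j}$ for large $j$.

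The modified control is therefore allowed at level $c_j$ for large $j$. The cost has changed by at most $2\|L\|_\infty\Pp(\theta_j<T)/\beta$, which tends to zero. Hence $\vs(t,x,c)\le\Vb(t,x,c-)$.

\emph{Step 3 (The identities).} Fix $(t,x)$. Since $\vi$ is lower and $\vs$ is upper semicontinuous, Steps 1 and 2 give
\[
\vi(c)\le\liminf_{c'\downarrow c}\vs(c')\le\Vb(c),\qquad
\vs(c)\ge\limsup_{c'\uparrow c}\vi(c')\ge\Vb(c-).
\]
This proves \eqref{eq:main}. Statement (i) follows because the two semilimits agree on the compact set.

It also shows that \eqref{eq:lower} consists of equalities. In the soft regime this means $\Vb[\{w\le c\}]=\Vb[\{\phi\le c\}]$. If $m=0$, then $F=F_0$, so the two regimes have the same $w$ and the same limit. Any tolerance $\alpha_\eps\to0$ lies between the hard tolerance $0$ and the soft tolerance $\max\{\alpha_\eps,\eps\}$. This gives (iii).

\emph{Step 4 ($\Gamma$-convergence).} The lower bound is \eqref{eq:lower}. The epigraphs of $\Vb(\cdot,\cdot,c)$ increase with $c$. For each member of a countable base of open sets, the levels whose epigraph meets it form an interval. Discard the left endpoints of these intervals.

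For any remaining $c$, every point of the epigraph is a limit of points of epigraphs at levels $c'<c$. By Step 2, those points lie in the epigraph of the upper $\Gamma$-limit at level $c$. That epigraph is closed, which proves (ii).
\end{proof}

\begin{remark}
Exceptional levels cannot be avoided. Take $dX=(u+\sin2\pi Y)\,ds$ with $|u|\le1$, $dY=\eps^{-1/2}dB$, $L=u^2$, $\phi=\min\{1,|x|\}$ and $\alpha_\eps=0$. Then $F=0$, $w=\phi$ and $\Vb(t,0,0)=0$. At the level $c=0$, only $x=0$ is feasible and $u=-\sin2\pi Y$ is forced. The limit there is $(1-e^{-\beta(T-t)})/(2\beta)$.
\end{remark}

\subsection{Infinite Horizon}

We now consider \eqref{eq:valueinf} in the hard regime. The semilimits $\vi(x)$ and $\vs(x)$ of $v^\eps_\infty$ are taken as $\eps\to0$ and $x'\to x$, with $\X$ fixed.

A pair $(p,A)$ with $p\neq0$ is \emph{normal} to a compact set $S\subset\R^d$ at $x\in S$ if
\[
p\cdot h+\tfrac12Ah\cdot h\le o(|h|^2)\qquad\text{as }h\to0\text{ with }x+h\in S .
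\]
We call $S$ \emph{viable} if $F(x,p,A)\le0$ for all normal pairs. We call it \emph{strictly viable} if $F(x,p,A)\le-\delta|p|$ for all normal pairs, with some fixed $\delta>0$.

The closure $\K$ of the union of all viable subsets of $\X$ is viable. Indeed, after $A$ is lowered slightly, the quadratic above has a strict local maximum on $\K$ at $x$. It then has local maxima on members of the union at points tending to $x$, and $F$ is continuous. So $\K$ is the largest viable subset of $\X$.

\begin{theorem}[Infinite Horizon]\label{th:infinite}
Assume I--III and the hard regime. For every strictly viable set $S\subset\mathrm{Int}(\X)$,
\[
\Vb[\K](0,x)\le\vi(x)\le\vs(x)\le\Vb[S](0,x).
\]
For small $\eps$, the constraint can be met almost surely from every state whose slow component lies in a fixed neighborhood of $S$.
\end{theorem}

\begin{proof}
\emph{Step 1 (Lower bound).} Take trajectories with $\eps_j\to0$ that satisfy the constraint in \eqref{eq:valueinf}. Let $\mathcal R\subset\X$ be the compact set of points all of whose neighborhoods they visit non-negligibly. By a finite covering, they concentrate on $\mathcal R$. By Lemma~\ref{lm:penalty}(a), it suffices to show that $\mathcal R$ is viable.

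If it is not, some quadratic $\psi_0$ has a strict local maximum $0$ on $\mathcal R$ at a point $x_0$, with $D\psi_0\ne0$ and $F(x_0,D\psi_0,D^2\psi_0)>0$ there. For small $\eta>0$, Lemma~\ref{lm:local}(b) applies to $\psi=\psi_0(x)-\eta t$ at $(0,x_0)$. For a small $Q$ and then a small $\delta$, the projection to $\R^d$ of $\partial Q\cap\{t\ge0,\ \psi\ge-2\delta\}$ is a compact set disjoint from $\mathcal R$.

Restart the clock at the first visit to a small closed ball about $x_0$ on which $\psi_0>-\delta$. The lemma shows that this compact set is visited non-negligibly, a contradiction.

\emph{Step 2 (A barrier).} Let $S$ be strictly viable with constant $\delta$, and put $d_S=\dist(\cdot,S)$. As in \cite{BPQR}, we use the squared distance. Let $(p,A)$ be the gradient and Hessian of a function touching $d_S^2/2$ from below at $x\notin S$. We claim that
\begin{equation}\label{eq:barrier}
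F(x,p,A)\le-\delta\,d_S(x)+Cd_S(x)^2 .
\end{equation}
If $x'\in S$ is nearest to $x$, then $p=x-x'$ and $A\le\mathrm{Id}$. By continuity of $F$ we may assume $A<\mathrm{Id}$. The matrix $A'=(\mathrm{Id}-A)^{-1}-\mathrm{Id}$ satisfies
\[
A'h'\cdot h'=\max_h\big\{Ah\cdot h-|h-h'|^2\big\},
\]
with the maximum attained at $h=(\mathrm{Id}-A)^{-1}h'$. For $x'+h'\in S$ and this $h$, the inequality $d_S(x+h)\le|p+h-h'|$ gives $p\cdot h'+\frac12A'h'\cdot h'\le o(|h'|^2)$. So $(p,A')$ is normal to $S$ at $x'$. Lemma~\ref{lm:structure} with $\Lambda=1$ now gives \eqref{eq:barrier}.

\emph{Step 3 (Safety for all times).} On the time interval $[0,1]$, consider the obstacle
\[
\phi(t,x)=\min\big\{1,\ e^td_S(x)^2/(9r^2)\big\}.
\]
For small $r$, the function $\phi$ is itself a supersolution of \eqref{eq:obstacle}. Where $0<\phi<1$, this follows from \eqref{eq:barrier} and homogeneity, since $\frac12d_S^2-\delta d_S+Cd_S^2\le0$ for $d_S\le3r$. Where $\phi$ equals $0$ or $1$, a function touching from below has $D\psi=0$ and $\partial_t\psi\le0$. By comparison, $w=\phi$.

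Theorem~\ref{th:constraint}(b) now shows that $\{0\}\times\{d_S\le r\}$ is $(e/9)$-safe. That is, for small $\eps$, from any random state with $d_S\le r$ we can ensure almost surely that
\[
d_S(X_s)^2\le e^{1-s}r^2,\qquad 0\le s\le1.
\]
At time $1$ we again have $d_S\le r$, so the procedure can be repeated indefinitely. Take $r$ so small that $\{d_S\le3r\}\subset\X$. Then $X$ never leaves $\X$.

\emph{Step 4 (Upper bound).} Assume $\Vb[S](0,x)<\infty$, and fix $T'<\infty$. Follow the controls of Lemma~\ref{lm:penalty}(b) for $S$ until $d_S$ reaches $r$ or the time reaches $T'$. Then switch to the control of Step 3. The constraint holds almost surely, and the cost changes by at most $2\|L\|_\infty(o(1)+e^{-\beta T'})/\beta$. Let $T'\to\infty$.
\end{proof}

\begin{corollary}[Smooth Domains and Generic Data]\label{cor:generic}
Assume I--III and the hard regime.
\begin{itemize}
\item[(i)] Let $\phi\in C^2(\R^d)$, and suppose that $\X_c=\{\phi\le c\}$ is compact with $D\phi\ne0$ on $\{\phi=c\}$, for all $c$ in an open interval $J$. If $F(x,D\phi,D^2\phi)<0$ on $\{\phi\in J\}$, then for all but countably many $c\in J$ the values $v^\eps_\infty$ for $\X_c$ $\Gamma$-converge to $\Vb[\X_c](0,\cdot)$. If instead $F(x,D\phi,D^2\phi)>0$ at a point of $\partial\X_c$, then $v^\eps_\infty=+\infty$ on a fixed neighborhood of that point for small $\eps$.
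\item[(ii)] Let $\X$ be any compact set. For $c>0$, replace $\X$ by its closed $c$-neighborhood and $b$ by $b+cu'$, where $u'$ is an extra control with $|u'|\le1$. For all but countably many $c$, the values $v_\infty^\eps$ of this problem $\Gamma$-converge to its effective value $\Vb[\K](0,\cdot)$.
\end{itemize}
\end{corollary}

\begin{proof}
In (i), a normal pair of $\X_c$ has $p=\lambda D\phi$ with $\lambda>0$, and $A\le\lambda D^2\phi$ on $p^\perp$. Under the first condition, every $\X_c$ is therefore strictly viable. Under the second, the point does not belong to $\K$, so $\vi=+\infty$ there. Finite values are bounded by $\|L\|_\infty/\beta$, which gives the claim.

In (ii), the Hamiltonian of the constraint becomes $F-c|p|$, and the sets $\mathcal C(x)$ increase with $c$. For $c'<c$, the largest viable set at $c'$ is strictly viable and interior at $c$.

In both cases, Theorem~\ref{th:infinite} places the semilimits between a function that is nonincreasing in $c$ and its left limit. Step 4 of the proof of Theorem~\ref{th:finite} completes the argument.
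\end{proof}

\section{Examples}\label{sec:ex}

Both examples have an infinite horizon and an almost sure constraint. Unbounded coefficients are truncated away from $\X$.

\subsection{A Limit Decided by the Correlation}

Fix $\varrho\in[0,1]$ and $\bar\pi>0$. With $\Xi$ on the circle, consider
\[
dX=(X+\sin2\pi\Xi+u_1)\,ds+u_2\,dW,\qquad
d\Xi=\eps^{-1/2}\big(\varrho\,dW+\sqrt{1-\varrho^2}\,dB\big),
\]
where $|u_1|\le2$ and $|u_2|\le\bar\pi$. Take $\X=[-\frac32,\frac32]$, $L=-x$ and $\beta=2$. Hypothesis III holds by Remark~\ref{rem:III}.

The effective dynamics do not depend on $\varrho$. Their drift is $x+\bar u$ with $|\bar u|\le2$, which can point strictly inward at both ends of $\X$. However, the fast variable is private when $\varrho<1$ and shared when $\varrho=1$. So \eqref{eq:cellF} gives
\[
F=xp-|p|\quad(\varrho<1),\qquad\qquad F=xp-2|p|\quad(\varrho=1).
\]
Hence $\K=[-R,R]$, with $R=1$ for $\varrho<1$ and $R=\frac32$ for $\varrho=1$. The intervals $[-R',R']$ with $0<R'<R$ are strictly viable.

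An effective trajectory in $[-R,R]$ satisfies $\E\overline X_s\le\min\{R,(x+2)e^s-2\}$, and a deterministic one attains this bound. The resulting value is continuous in $R$. Theorem~\ref{th:infinite} therefore yields
\[
v^\eps_\infty(x,\xi)\longrightarrow\frac{(x+2)^2}{2(R+2)}-x-1\qquad\text{locally uniformly for }|x|<R,
\]
while the limit is $+\infty$ for $|x|>R$.

At $x=0$, the limit is $-\frac13$ for every $\varrho<1$ and $-\frac37$ for $\varrho=1$. Only the second number is the value of the averaged problem on $\X$. The gain comes from the volatility control $u_2$, however small $\bar\pi$ is, even though the optimal effective trajectory does not use it.

\subsection{A Constraint Governed by Curvature}

Let $X$ lie in the plane, let $n=k=m=1$, and consider
\[
dX=\mathfrak s(Z,Y)\,u_1\,ds+u_2\,dW,\qquad dZ=\eps^{-1/2}dW,\qquad dY=\eps^{-1/2}dB .
\]
The speed $\mathfrak s$ is positive and Lipschitz, and the controls $u_1,u_2\in\R^2$ satisfy $|u_1|\le1$ and $|u_2|=1$. The controller can turn the noise but cannot switch it off. Hypothesis III holds because $u_2\cdot\nu=e$ means $u_2=e\nu\pm\sqrt{1-e^2}\,\nu^\perp$.

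With $\nu=p/|p|$, integrating \eqref{eq:cellF} over $z$ gives
\[
F(p,A)=\tfrac12A\nu^\perp\cdot\nu^\perp-\mathfrak s_*|p|,\qquad \mathfrak s_*=\int_0^1\min_y\mathfrak s(z,y)\,dz .
\]
Thus $F$ is the operator of curvature flow with a constant forcing. In general, $\mathfrak s_*$ lies strictly between the minimum and the mean of $\mathfrak s$.

Let $\X$ be the disc of radius $R$ about the origin. On its boundary, $F$ evaluated at $\phi=|x|$ equals $1/(2R)-\mathfrak s_*$. If $R>1/(2\mathfrak s_*)$, slightly smaller discs are strictly viable. So from any compact subset of the open disc, the constraint can be met forever once $\eps$ is small.

If $R<1/(2\mathfrak s_*)$, no nonempty subset of $\X$ is viable. Indeed, at a point $x\ne0$ of the subset farthest from the origin, the normal pair $(x,\mathrm{Id})$ gives $F=\frac12-\mathfrak s_*|x|>0$. For the set $\{0\}$, every pair is normal. Hence, for small $\eps$, the constraint cannot be met from any starting point.

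\appendix
\section{Dependence of the Fokker--Planck Equation on Its Coefficients}\label{app}

Let $\mathcal L=\frac12\Tr(aD^2)+G\cdot D$ on a torus, with $a$ Lipschitz and uniformly positive definite and $G$ bounded and Borel. We use three classical facts \cite{Be,GT}.
\begin{itemize}
\item There is a unique probability density $\rho\in L^2$ with $\int\rho\,\mathcal L\zeta=0$ for all $\zeta\in H^2$. By Harnack's inequality, $C^{-1}\le\rho\le C$.
\item The equation $\mathcal L\zeta=f\in L^2$ has a solution in $H^2$ exactly when $\int f\rho=0$.
\item One has $\|\zeta\|_{H^2}\le C(\|\mathcal L\zeta\|_{L^2}+\|\zeta\|_{H^1})$.
\end{itemize}
The constants depend only on the dimension and on the stated bounds for the coefficients.

\begin{lemma}[Lipschitz Dependence of the Invariant Density]\label{lm:density}
If the coefficients of two such operators $\mathcal L,\mathcal L'$ differ by at most $\delta$ in the supremum norm, then
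\[
\|\rho-\rho'\|_{L^2}+\big\|\sqrt\rho-\sqrt{\rho'}\big\|_{L^2}\le C\delta .
\]
\end{lemma}

\begin{proof}
Put $f=\rho-\rho'$, and solve $\mathcal L'\zeta=f-\int f\rho'$ with $\int\zeta\rho'=0$. By approximation, $\int\rho'\mathcal L'(\zeta^2)=0$, that is,
\[
\int(a'D\zeta\cdot D\zeta)\,\rho'=-2\int\zeta\,(\mathcal L'\zeta)\,\rho'.
\]
Poincar\'e's inequality and the bounds on $\rho'$ give $\|\zeta\|_{H^1}\le C\|f\|_{L^2}$. Hence $\|\zeta\|_{H^2}\le C\|f\|_{L^2}$. Finally,
\[
\|f\|_{L^2}^2=\int\rho\,\mathcal L'\zeta=\int\rho\,(\mathcal L'-\mathcal L)\zeta\le C\delta\|f\|_{L^2}.
\]
The estimate for the square roots follows from the lower bound on the densities.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AB01} O. Alvarez and M. Bardi, \emph{Viscosity solutions methods for singular perturbations in deterministic and stochastic control}, SIAM J. Control Optim. 40 (2001), 1159--1188.

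\bibitem{AB03} O. Alvarez and M. Bardi, \emph{Singular perturbations of nonlinear degenerate parabolic PDEs: a general convergence result}, Arch. Ration. Mech. Anal. 170 (2003), 17--61.

\bibitem{AB10} O. Alvarez and M. Bardi, \emph{Ergodicity, stabilization, and singular perturbations for Bellman--Isaacs equations}, Mem. Amer. Math. Soc. 204 (2010), no. 960.

\bibitem{AL} M. Arisawa and P.-L. Lions, \emph{On ergodic stochastic control}, Comm. Partial Differential Equations 23 (1998), 2187--2217.

\bibitem{BB} F. Bagagiolo and M. Bardi, \emph{Singular perturbation of a finite horizon problem with state-space constraints}, SIAM J. Control Optim. 36 (1998), 2040--2060.

\bibitem{BJ} M. Bardi and R. Jensen, \emph{A geometric characterization of viable sets for controlled degenerate diffusions}, Set-Valued Anal. 10 (2002), 129--141.

\bibitem{BG} G. Barles and C. Georgelin, \emph{A simple proof of convergence for an approximation scheme for computing motions by mean curvature}, SIAM J. Numer. Anal. 32 (1995), 484--500.

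\bibitem{BS} G. Barles and P. E. Souganidis, \emph{A new approach to front propagation problems: theory and applications}, Arch. Ration. Mech. Anal. 141 (1998), 237--296.

\bibitem{BL} E. Bayraktar and J. Li, \emph{Stochastic Perron for stochastic target games}, Ann. Appl. Probab. 26 (2016), 1082--1110.

\bibitem{Be} A. Bensoussan, \emph{Perturbation Methods in Optimal Control}, Wiley, 1988.

\bibitem{BoG} V. Borkar and V. Gaitsgory, \emph{Averaging of singularly perturbed controlled stochastic differential equations}, Appl. Math. Optim. 56 (2007), 169--209.

\bibitem{BEI} B. Bouchard, R. Elie and C. Imbert, \emph{Optimal control under stochastic target constraints}, SIAM J. Control Optim. 48 (2010), 3501--3531.

\bibitem{BCQ} R. Buckdahn, P. Cardaliaguet and M. Quincampoix, \emph{A representation formula for the mean curvature motion}, SIAM J. Math. Anal. 33 (2001), 827--846.

\bibitem{BPQR} R. Buckdahn, S. Peng, M. Quincampoix and C. Rainer, \emph{Existence of stochastic control under state constraints}, C. R. Acad. Sci. Paris S\'er. I 327 (1998), 17--22.

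\bibitem{CCV} A. O. Calixto, B. Freitas Paulo da Costa and G. Valle, \emph{Singular perturbation in multiscale stochastic control problems with domain restriction in the slow variable}, arXiv:2505.14987 (2025).

\bibitem{Ca} P. Cardaliaguet, \emph{A differential game with two players and one target}, SIAM J. Control Optim. 34 (1996), 1441--1460.

\bibitem{CGG} Y.-G. Chen, Y. Giga and S. Goto, \emph{Uniqueness and existence of viscosity solutions of generalized mean curvature flow equations}, J. Differential Geom. 33 (1991), 749--786.

\bibitem{CW} Z.-Q. Chen and J. Wu, \emph{Quantitative homogenization of PDEs with Neumann boundary conditions: a probabilistic approach}, arXiv:2606.24304 (2026).

\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc. 27 (1992), 1--67.

\bibitem{CPT} J. Cvitani\'c, H. Pham and N. Touzi, \emph{Super-replication in stochastic volatility models under portfolio constraints}, J. Appl. Probab. 36 (1999), 523--545.

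\bibitem{ENJ} N. El Karoui, D. Nguyen and M. Jeanblanc-Picqu\'e, \emph{Compactification methods in the control of degenerate diffusions: existence of an optimal control}, Stochastics 20 (1987), 169--219.

\bibitem{Ev} L. C. Evans, \emph{The perturbed test function method for viscosity solutions of nonlinear PDE}, Proc. Roy. Soc. Edinburgh Sect. A 111 (1989), 359--375.

\bibitem{FS} W. H. Fleming and H. M. Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer, 2006.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.

\bibitem{HL} U. G. Haussmann and J.-P. Lepeltier, \emph{On the existence of optimal controls}, SIAM J. Control Optim. 28 (1990), 851--902.

\bibitem{IL} H. Ishii and P. Loreti, \emph{A class of stochastic optimal control problems with state constraint}, Indiana Univ. Math. J. 51 (2002), 1167--1196.

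\bibitem{Ka} M. A. Katsoulakis, \emph{Viscosity solutions of second order fully nonlinear elliptic equations with state constraints}, Indiana Univ. Math. J. 43 (1994), 493--519.

\bibitem{Ku} H. J. Kushner, \emph{Weak Convergence Methods and Singularly Perturbed Stochastic Control and Filtering Problems}, Birkh\"auser, 1990.

\bibitem{LS} P.-L. Lions and P. E. Souganidis, \emph{Homogenization of degenerate second-order PDE in periodic and almost periodic environments and applications}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 22 (2005), 667--677.

\bibitem{So} H. M. Soner, \emph{Optimal control with state-space constraint I}, SIAM J. Control Optim. 24 (1986), 552--561.

\bibitem{ST} H. M. Soner and N. Touzi, \emph{Dynamic programming for stochastic target problems and geometric flows}, J. Eur. Math. Soc. 4 (2002), 201--236.

\end{thebibliography}
\end{document}
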